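\documentclass[3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}

\begin{document}
\begin{frontmatter}

\title{Inverse-Optimal Universal Stabilizers with an Unweighted Control Cost:\\ Formula and Conditions for Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the half-direct-optimal stabilizers of Krsti\'c and Bhan, the user's control cost $\gamma$ is multiplied by a state-dependent weight, which the design dictates and which may be infinite. We determine when this weight can be removed. The system is control-affine, multi-input, and has a control Lyapunov function $V$. The cost $\gamma$ is strictly convex and superlinear, with zero slope at the origin. We give a formula for a global stabilizer that minimizes an unweighted cost of reaching each positive level of $V$. Over the infinite horizon, a weight is needed at most in an arbitrarily small neighborhood of the origin. It can be dropped altogether, with a rescaling of $V$ as the value function, if and only if one scalar integral converges. It can be dropped with some value function that is $C^1$ off the origin if and only if some stabilizer, continuous off the origin, has a total control cost that vanishes with the initial state. When the linearization is stabilizable and $V$ is $C^1$, has the small-control property, and has convex small sublevel sets, a local modification of $V$ removes the weight for every such $\gamma$ and gives a continuous optimal feedback. If the data are also smooth and the costs have positive definite Hessians, the state cost can be prescribed near the origin as well. A scalar example shows that the weight cannot always be removed.
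\end{abstract}

\end{frontmatter}

\section{Introduction}

\paragraph{Background}
Sontag's formula \cite{Sontag} turns a control Lyapunov function (CLF) $V$ into a stabilizer, but leaves the user no say in what is being minimized. Krsti\'c and Bhan \cite{KB} recently let the user choose the control cost $\gamma$. For a single-input system $\dot x=f(x)+g(x)u$, their Theorem~1 passes the min-norm controller $u_0$ of \cite{FK} through an ``expander'' $\kappa$, the inverse of $s\mapsto s-\gamma(s)/\gamma'(s)$. The resulting feedback minimizes
\begin{equation}\label{eq:KB}
\int_0^\infty\bigl[q(x)+r(x)\gamma(|u|)\bigr]dt,\qquad
r(x)=\frac{|L_gV(x)|}{\gamma'\bigl(\kappa(|u_0(x)|)\bigr)}.
\end{equation}
They call the design \emph{half-direct optimal}: $\gamma$ is given and $q$ is induced.

The weight $r$, however, is induced too. It changes with $\gamma$, it varies with the state, and it is infinite wherever $u_0=0$ and $L_gV\ne0$. An engineer who has measured the cost of an actuator as a function of its input does not find that cost in \eqref{eq:KB}. The same input may be cheap at one state and forbidden at another.

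\paragraph{This paper's aim and results}
We study the half-direct problem with $r\equiv1$. Given $\gamma$, we seek a positive state cost $q$ and a global stabilizer that minimizes
\begin{equation}\label{eq:J}
J(u)=\int_0^\infty\bigl[q(x(t))+\gamma(u(t))\bigr]dt .
\end{equation}
The input is a vector, and $\gamma$ may be nonsymmetric, nonsmooth away from zero, and infinite outside a convex constraint set.

The design rests on the \emph{price of descent}, the least running cost per unit decrease of $V$. Its maximum over a level set of $V$ serves as the feedback gain. Away from the origin this always removes the weight. At the origin there are two possible obstructions, and we separate them.

The first belongs to the system: stabilization may require an infinite amount of $\gamma$. This happens for $\dot x=x^3+x^2u$ with $\gamma(u)=u^2$. We prove that the unweighted problem is solvable exactly when some stabilizer has a control effort that vanishes with the initial state.

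The second belongs to the CLF: even for the double integrator, a backstepping CLF may admit no suitable rescaling. We remove this obstruction when the linearization is stabilizable and $V$ is $C^1$, has the small-control property, and satisfies a one-sided curvature bound near the origin. The bound holds, for instance, when $V$ is $C^2$ with a positive definite Hessian at the origin. One reshaped CLF then serves all admissible costs with a given constraint set.

\paragraph{Related literature}
For quadratic $\gamma$, rescaling $V$ to obtain a constant weight is the domination redesign of Jankovi\'c, Sepulchre and Kokotovi\'c \cite{JSK}; see also \cite{SJK}. It uses a local bound on $L_fV/|L_gV|^2$. Hamzi and Praly \cite{HP} characterize CLFs by bounding $L_fV$ with more general functions of $L_gV$. The idea of dominating $L_fV$ one level set at a time comes from these works. Theorem~\ref{thm:main} supplies the least such gain for a general convex cost, and the exact condition at the origin. The use of Legendre transforms in inverse optimality follows \cite{KL}. Expanders appear in \cite{K26}, and nonquadratic penalties for multi-input driftless systems in \cite{Kim}.

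Open-loop controllability with bounded cost is characterized by nonsmooth minimum restraint functions \cite{MR,LM}. Theorem~\ref{thm:iff} is a closed-loop, differentiable counterpart.

Locally optimal global stabilizers were obtained for strict-feedback systems in \cite{EPK}. Sontag-type designs built on the LQR value function are studied in \cite{BL}. For general systems one must unite a local and a global CLF. Andrieu and Prieur \cite{AP} do so when the two can be decreased by a common control, a property that can fail even for linear systems \cite{GBC}. The work closest to our Theorem~\ref{thm:all} is that of Benachour, Stein Shiromoto and Andrieu \cite{BSA}. They assume either a triangular structure, or a CLF with positive definite Hessian together with a system of matrix inequalities. Their cost is quadratic in $u$ and matches the prescribed one to second order at the origin. We need neither the structure nor the matrix inequalities. Our splitting of the state into a nominal part and a linearly controlled error is borrowed from tube-based predictive control \cite{MSR}.

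\paragraph{Paper's specific contributions}
\begin{itemize}
\item \emph{A formula without the weight.} From a CLF alone, we obtain the optimality and stability conclusions of \cite[Theorem~1]{KB} for vector inputs, with a weight that lies in $(0,1]$ and equals $1$ outside an arbitrarily small neighborhood of the origin. An integral test decides whether a rescaling of $V$ achieves $r\equiv1$ (Theorem~\ref{thm:main}).
\item \emph{A solvability criterion that involves no CLF.} It is necessary and sufficient within the class of value functions that are $C^1$ off the origin (Theorem~\ref{thm:iff}).
\item \emph{Solvability for every admissible cost.} Under the hypotheses on the linearization and on $V$ listed above, the weight can always be removed, with a $C^1$ value function and a continuous feedback. For smooth nondegenerate data the design is fully direct near the origin (Theorem~\ref{thm:all}).
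\item \emph{Global bounds under approximation.} A relative overestimate of the gain preserves global asymptotic stability. For radial costs with a curvature bound, the relative loss over the infinite horizon is of second order (Proposition~\ref{prop:approx}).
\end{itemize}

\paragraph{Organization of the paper}
Section~\ref{sec:price} defines the price and its envelope, and Section~\ref{sec:design} builds the feedback from them. Section~\ref{sec:solv} states the solvability theorems. Section~\ref{sec:approx} treats approximation. Section~\ref{sec:proofs} proves the solvability theorems, and Section~\ref{sec:ex} gives examples of the two obstructions.

\section{Price and Envelope Functions}\label{sec:price}

Consider
\begin{equation}\label{eq:sys}
\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with $f,g$ continuous and $f(0)=0$. A cost $\gamma:\R^m\to[0,\infty]$ is \emph{admissible} if it is lower semicontinuous, convex, strictly convex on $\cU:=\{\gamma<\infty\}$, and
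\begin{equation}
\gamma(0)=0,\qquad \lim_{u\to0}\frac{\gamma(u)}{|u|}=0,\qquad \lim_{|u|\to\infty}\frac{\gamma(u)}{|u|}=\infty .
\end{equation}
Thus $\cU$ is a convex neighborhood of $0$. Every cost allowed in \cite{KB} is admissible, with $\cU=\R$. The Legendre--Fenchel transform
\[
\ell\gamma(p):=\max_u\{p\cdot u-\gamma(u)\}
\]
is finite and has a unique maximizer. Hence it is $C^1$ and the maximizer is $\nabla\ell\gamma(p)$ \cite[Theorems 23.5, 25.1, 25.5]{Rock}. We have $\ell\gamma(0)=0$, $\nabla\ell\gamma(0)=0$, and $\ell\gamma(p)>0$ for $p\neq0$. Also, $\gamma(\nabla\ell\gamma(p))=p\cdot\nabla\ell\gamma(p)-\ell\gamma(p)$ is continuous in $p$.

Write $a=L_fV$ and $b=L_gV$, the latter as a vector in $\R^m$. A \emph{CLF} is a continuous, positive definite, proper $V$, of class $C^1$ on $\R^n\setminus\{0\}$, such that each $x\ne0$ admits $u\in\cU$ with $a+b\cdot u<0$. It has the \emph{small-control property} if, for each $\eta>0$, one can take $|u|<\eta$ for all sufficiently small $x\neq0$. A \emph{floor} is a continuous, positive definite, proper function on $\R^n$.

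For a continuous $W\ge0$, define the \emph{price} and its \emph{envelope} by
\begin{equation}\label{eq:price}
\boxed{\;\lambda_W(x):=\inf_{\substack{u\in\cU\\ a+b\cdot u<0}}\frac{W(x)+\gamma(u)}{-a(x)-b(x)\cdot u},\qquad
\Lambda_W(v):=\max_{V(x)=v}\lambda_W(x)\;}
\end{equation}
for $x\ne0$ and $v>0$. The subscript $0$ refers to $W\equiv0$. Finally, let
\begin{equation}\label{eq:h}
h(x,\lambda):=\ell\gamma(-\lambda b)-\lambda a=\max_{u}\{-\lambda(a+b\cdot u)-\gamma(u)\}.
\end{equation}

\begin{lemma}\label{lem:price}
Let $\gamma$ be admissible and $V$ a CLF. For $x\ne0$ and $\lambda>0$,
\begin{equation}\label{eq:sign}
\operatorname{sgn}\bigl(h(x,\lambda)-W(x)\bigr)=\operatorname{sgn}\bigl(\lambda-\lambda_W(x)\bigr).
\end{equation}
The functions $\lambda_W$ and $\Lambda_W$ are continuous. They are positive if $W$ is a floor.
\end{lemma}

\begin{proof}
By \eqref{eq:price} and \eqref{eq:h}, for $\lambda\geq 0$ we have $h(x,\lambda)>W(x)$ if and only if $\lambda>\lambda_W(x)$. By continuity in $\lambda$, $h(x,\lambda_W(x))=W(x)$. Since $h(x,0)=0$, the price is positive wherever $W$ is.

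Suppose that $h(x,\lambda)=W(x)$ for some $\lambda\in(0,\lambda_W(x))$. The convex function $h(x,\cdot)$ then attains its maximum over $[0,\lambda_W(x)]$ at an interior point, so it is identically zero on that interval. This gives $a=-\partial_\lambda h(x,0)=0$, and then $\ell\gamma(-\lambda b)=0$, so $b=0$. The CLF property excludes this, which proves \eqref{eq:sign}.

Strict inequalities between $h(x,\lambda)$ and $W(x)$ persist under small changes of $x$, so $\lambda_W$ is continuous. The function $V$ is proper and has no critical points on $\R^n\setminus\{0\}$. Its level sets $\{V=v\}$ are therefore nonempty, compact, and continuous in $v>0$ in the Hausdorff metric. Hence the maximum and the minimum over $\{V=v\}$ of any continuous function on $\R^n\setminus\{0\}$ are continuous in $v$.
\end{proof}

\begin{example}[\bf The expander attains the price]\rm
Take $m=1$ and a cost $\gamma(|u|)$ as in \cite{KB}. Where $a\le0$, the price $\lambda_0$ is zero. Where $a>0$, one minimizes $\gamma(s)/(|b|s-a)$ over $s>a/|b|$. Stationarity reads $s-\gamma(s)/\gamma'(s)=a/|b|$. So the minimizer is $\kappa(a/|b|)$ and $\lambda_0=\gamma'(\kappa(a/|b|))/|b|$, which has the form of $1/r$ in \eqref{eq:KB}. For $\gamma(u)=|u|^2$ and $b\ne0$,
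\begin{equation}\label{eq:quad}
\lambda_W=2\,\frac{a+\sqrt{a^2+W|b|^2}}{|b|^2},
\end{equation}
and $-\lambda_Wb/2$ is the variant of Sontag's formula in \cite{FP}. \hfill$\triangle$
\end{example}

\section{Unweighted Half-Direct-Optimal Stabilizing Feedback Laws}\label{sec:design}

A \emph{process} from $x_0\ne0$ is a measurable $u:[0,T)\to\cU$ together with a locally absolutely continuous solution $x:[0,T)\to\R^n\setminus\{0\}$ of \eqref{eq:sys}, where $x(0)=x_0$ and either $T=\infty$ or $x(t)\to0$ as $t\uparrow T$. After a finite $T$ the state rests at the origin at no cost.

A \emph{stabilizer} is a continuous $k:\R^n\setminus\{0\}\to\cU$, with $\gamma\circ k$ continuous, whose maximal closed-loop solutions are processes that obey a common $\mathcal{KL}$ bound. The requirement on the solutions holds whenever $\nabla V\cdot F(x,k(x))<0$ on $\R^n\setminus\{0\}$ for some CLF $V$. We call $k$ the \emph{unique minimizer} of a cost if a process is optimal exactly when $u(t)=k(x(t))$ almost everywhere on the interval of integration.

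We first record the classical verification argument in the form needed here.

\begin{lemma}\label{lem:verif}
Let $U$ be continuous, positive definite, and $C^1$ off the origin. Let $q,r$ be continuous and positive off the origin, with $q$ bounded away from zero outside each neighborhood of the origin. Suppose that
\begin{equation}\label{eq:HJB}
L_fU-r\,\ell\gamma(-L_gU/r)+q=0,\qquad x\neq0,
\end{equation}
and that $k=\nabla\ell\gamma(-L_gU/r)$ is a stabilizer. Then $k$ is the unique minimizer of $\int_0^\infty[q+r\gamma(u)]dt$, and the minimum is $U(x_0)$.
\end{lemma}

\begin{proof}
Put $p=-L_gU/r$. Along every process, \eqref{eq:HJB} gives
\begin{equation}\label{eq:gap}
q+r\gamma(u)=-\dot U+r\Delta,\qquad \Delta:=\gamma(u)+\ell\gamma(p)-p\cdot u\ge0,
\end{equation}
and $\Delta=0$ exactly when $u=k(x)$. A process of finite cost has $x(t_i)\to0$ along some $t_i\uparrow T$, and so does every closed-loop process. Integration up to $t_i$ shows that the cost of such a process is $U(x_0)+\int_0^Tr\Delta\,dt$.
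\end{proof}

A pair $(U,q)$ is a \emph{solution of the unweighted problem} $\cP(\gamma)$ if it satisfies the hypotheses of Lemma~\ref{lem:verif} with $r\equiv1$ and $q$ dominates some floor. The solution is \emph{regular} if $U\in C^1(\R^n)$. In that case $\nabla U(0)=0$, so $q$ and the optimal feedback extend continuously by zero to the origin.

\begin{theorem}[Unweighted half-direct-optimal stabilizer family]\label{thm:main}
Let $\gamma$ be admissible, $V$ a CLF, and $W$ a floor. Write $\Lambda=\Lambda_W$ and define, for $x\neq0$,
\begin{equation}\label{eq:ustar}
\boxed{\;u^*(x):=\nabla\ell\gamma\bigl(-\Lambda(V(x))\,L_gV(x)\bigr)\;}\qquad
q(x):=h\bigl(x,\Lambda(V(x))\bigr).
\end{equation}
Then the following hold.
\begin{enumerate}
\item[(1)] The feedback $u^*$ is a stabilizer, and $q\ge W$, with equality somewhere on each level set $\{V=v\}$, $v>0$.
\item[(2)] For each $c\in(0,V(x_0))$, among the processes that reach $\{V=c\}$, $u^*$ is the unique minimizer of $\int[q+\gamma(u)]dt$ up to the first hitting time. The minimum is $\int_c^{V(x_0)}\Lambda(v)\,dv$.
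\item[(3)] If $\int_0^1\Lambda(v)\,dv<\infty$, then $U(x):=\int_0^{V(x)}\Lambda(v)\,dv$ and $q$ solve $\cP(\gamma)$. Thus $u^*$ is the unique minimizer of \eqref{eq:J}, with minimum $U(x_0)$. The solution is regular if $\Lambda(V)\nabla V\to0$ as $x\to0$.
\item[(4)] The problem $\cP(\gamma)$ has a solution with value function $\rho(V)$, $\rho\in C^1(0,\infty)$, if and only if
\begin{equation}\label{eq:test}
\boxed{\;\int_0^1\Lambda_0(v)\,dv<\infty\;}
\end{equation}
In that case (3) applies for some floor. Every solution of this form whose state cost dominates $W$ has $\rho'\ge\Lambda_W$.
\item[(5)] Whether or not \eqref{eq:test} holds, for each $\varepsilon>0$ there are a stabilizer $u_\varepsilon$ and continuous functions $q_\varepsilon>0$ and $r_\varepsilon\in(0,1]$ on $\R^n\setminus\{0\}$, with $q_\varepsilon\to0$ at the origin and
\[
(u_\varepsilon,q_\varepsilon,r_\varepsilon)=(u^*,q,1)\quad\text{on }\{V\ge\varepsilon\},
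\]
such that $u_\varepsilon$ is the unique minimizer of $\int_0^\infty[q_\varepsilon+r_\varepsilon\gamma(u)]dt$ and the minimum is finite. If $V$ has the small-control property, then $u_\varepsilon\to0$ at the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu$ be continuous on $\R^n\setminus\{0\}$ with $\mu>\lambda_0$, and put $u_\mu=\nabla\ell\gamma(-\mu b)$. By \eqref{eq:h} and \eqref{eq:sign},
\begin{equation}\label{eq:desc}
-\mu\,(a+b\cdot u_\mu)=h(x,\mu)+\gamma(u_\mu)>0,
\end{equation}
so $u_\mu$ is a stabilizer.

(1) We have $\Lambda(V)\ge\lambda_W$, with equality at a maximizer in \eqref{eq:price}. The claims on $q$ follow from \eqref{eq:sign}. Since $q>0$, \eqref{eq:sign} also gives $\Lambda(V)>\lambda_0$, so \eqref{eq:desc} applies.

(2) The function $\int_c^{V(x)}\Lambda$ satisfies \eqref{eq:HJB} with $r\equiv1$. Integrate \eqref{eq:gap} up to the hitting time.

(3) Apply Lemma~\ref{lem:verif}. For regularity, note that $U$ is continuous and $\nabla U=\Lambda(V)\nabla V$ off the origin.

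(4) The state cost that goes with $\rho(V)$ is $h(x,\rho'(V))$. It is positive, so $\rho'$ never vanishes. Since $\rho>0=\rho(0^+)$, we get $\rho'>0$. Then \eqref{eq:sign} gives $\rho'\ge\Lambda_0$, whence $\int_0^1\Lambda_0\le\rho(1)$. It also gives $\rho'\ge\Lambda_W$ if the state cost dominates $W$. Conversely, assume \eqref{eq:test} and set
\[
W_1(x):=\min\bigl\{h(x,\Lambda_0(V)+1),\,V\bigr\}+\max\{V-1,0\},\qquad W_1(0):=0 .
\]
This is a floor, and $\Lambda_{W_1}\le\Lambda_0+1$ on $(0,1]$ by \eqref{eq:sign}. So (3) applies to $W_1$.

(5) Let $\sigma:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\varepsilon/2]$ and to $1$ on $[\varepsilon,\infty)$. Put
\[
\mu:=(1-\sigma(V))\Bigl(\lambda_0+\frac{V}{1+|b|}\Bigr)+\sigma(V)\Lambda(V)>\lambda_0 .
\]
Choose a continuous $\rho'$ with $0<\rho'(v)\le\min_{V=v}\mu$, with equality for $v\ge\varepsilon$. Take it so small near $v=0$ that $\rho'\leq 1$ and $\rho'(V)h(x,\mu)/\mu\le V$ there. Lemma~\ref{lem:verif} applies to
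\[
U=\int_0^{V}\rho'(v)\,dv,\qquad r_\varepsilon=\rho'(V)/\mu,\qquad q_\varepsilon=r_\varepsilon h(x,\mu),\qquad u_\varepsilon=u_\mu .
\]
Now assume the small-control property and fix a small $\eta>0$. For small $x$ with $b\neq0$ we have $a<\eta|b|$. The choice $u=-2\eta b/|b|$ in \eqref{eq:price} gives $\lambda_0|b|\le\max_{|u|=2\eta}\gamma(u)/\eta$. The right side tends to zero with $\eta$. Hence $\mu b\to0$ and $u_\varepsilon\to0$ as $x\to0$.
\end{proof}

Under the small-control property, the residual weight in part (5) can be traded for an arbitrarily small change in $\gamma$. The flattening used below is in the spirit of Massera's lemma.

\begin{corollary}[Solvable costs are dense]\label{cor:dense}
Let $\gamma$ be admissible and let $V\in C^1(\R^n)$ be a CLF with the small-control property. For each $\varepsilon\in(0,1]$ there is an admissible $\tilde\gamma$ with $\gamma-\varepsilon\le\tilde\gamma\le\gamma$, and with $\gamma-\tilde\gamma$ constant on $\{\varepsilon\le\gamma<\infty\}$, such that \eqref{eq:ustar} gives a regular solution of $\cP(\tilde\gamma)$ for some floor.
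\end{corollary}

\begin{proof}
By Artstein's partition-of-unity construction \cite{Artstein}, there is a continuous $k:\R^n\to\cU$ with $k(0)=0$ and $w:=-(a+b\cdot k)>0$ off the origin. Choose $v_0>0$ so that $\gamma\circ k$ is continuous and less than $\varepsilon$ on $\{V\le v_0\}$. For $t>0$, let
\[
\psi(t):=\inf\bigl(\{1\}\cup\{w(x):V(x)\le v_0,\ \gamma(k(x))\ge t\}\bigr),\qquad \varphi(t):=\int_0^t\psi(s)\,ds .
\]
The function $\psi$ is positive by compactness, nondecreasing, and equal to $1$ on $[\varepsilon,\infty)$. So $\varphi$ is convex and strictly increasing, and $\tilde\gamma:=\varphi\circ\gamma$ is admissible and related to $\gamma$ as stated. Since $\varphi(t)\le\psi(t)$ for $0<t\le1$, we have $\tilde\gamma(k)\le w$ on $\{V\le v_0\}$. For the cost $\tilde\gamma$ and the floor $W=w+\max\{V-v_0,0\}$, it follows that $\Lambda_W\le2$ on $(0,v_0]$. As $\nabla V(0)=0$, Theorem~\ref{thm:main}(3) gives a regular solution.
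\end{proof}

\paragraph{Distance from the direct optimum}
Let $J_W$ be the cost \eqref{eq:J} with the user's floor $W$ in place of $q$, and let $\underline\Lambda(v):=\min_{V=v}\lambda_W$. By \eqref{eq:h} and \eqref{eq:sign}, $W+\gamma(u)\ge-\underline\Lambda(V)\dot V$ along every process. Integrating as in Lemma~\ref{lem:verif} and using $W\le q$, we get
\begin{equation}\label{eq:sandwich}
\int_0^{V(x_0)}\underline\Lambda(v)\,dv\;\le\;\inf_uJ_W(u)\;\le\;J_W(u^*)\;\le\;\int_0^{V(x_0)}\Lambda_W(v)\,dv .
\end{equation}
The oscillation of the price over the level sets thus bounds the loss relative to the fully direct problem.

\section{Solvability of the Unweighted Problem}\label{sec:solv}

The test \eqref{eq:test} concerns one CLF. The next result concerns only the system and the cost. The \emph{effort} $E_k(x_0)$ of a stabilizer $k$ is the supremum of $\int_0^T\gamma(k(x(t)))\,dt$ over its closed-loop processes from $x_0$.

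\begin{theorem}[Intrinsic criterion]\label{thm:iff}
Let $\gamma$ be admissible. The problem $\cP(\gamma)$ has a solution if and only if some stabilizer $k$ satisfies $E_k(x_0)\to0$ as $x_0\to0$.
\end{theorem}

No Lyapunov function, gain margin or $L_gV$ structure is asked of $k$.

When the linearization is stabilizable, a linear feedback has vanishing effort for every admissible $\gamma$, but it stabilizes only locally. To join it to a global CLF we use the following condition: there are $M\ge0$ and a neighborhood of the origin in which
\begin{equation}\label{eq:S}
V(\zeta)=V(\xi)\quad\Longrightarrow\quad \nabla V(\xi)\cdot(\zeta-\xi)\le M\,|\nabla V(\xi)|\,|\zeta-\xi|^2 .
\end{equation}
It holds with $M=0$ if the small sublevel sets of $V$ are convex. By Taylor's formula it is preserved, with another $M$, by $C^2$ changes of coordinates. Convexity in some coordinates is therefore enough, and the Hessian of $V$ may be degenerate or may not exist.

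\begin{theorem}[Every admissible cost is attainable]\label{thm:all}
Let $f,g$ be $C^1$ near the origin, and let $(A,B)=(Df(0),g(0))$ be stabilizable. Fix a convex neighborhood $\cU$ of $0\in\R^m$. Let $V\in C^1(\R^n)$ be a CLF that has the small-control property and satisfies \eqref{eq:S}, and let $\varepsilon>0$.
\begin{enumerate}
\item[(1)] There is a CLF $\widetilde V\in C^1(\R^n)$, differing from $V$ by a constant on $\{V\ge\varepsilon\}$, with the following property. For every admissible $\gamma$ with domain $\cU$ and every floor $W$ with $W(x)=o(|x|)$ at the origin, formula \eqref{eq:ustar} applied to $\widetilde V$ gives a regular solution of $\cP(\gamma)$ with $q\ge W$.
\item[(2)] Suppose also that $f,g,\gamma,W$ are $C^\infty$ near the origin and that $\gamma$ and $W$ have positive definite Hessians at the origin. Then $\widetilde V$ can be chosen, depending on $\gamma$ and $W$, so that $q=W$ on a neighborhood of the origin. From all sufficiently small initial states, $u^*$ then also minimizes the direct cost $J_W$.
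\end{enumerate}
\end{theorem}

The main step is the following uniting result. It requires no compatibility between $V$ and the local quadratic form.

\begin{proposition}[Reshaping a CLF]\label{prop:reshape}
Assume the hypotheses of Theorem~\ref{thm:all}. Let $P=P^\top>0$ and $K$ satisfy $P(A+BK)+(A+BK)^\top P<0$. Then there is a CLF $\widetilde V\in C^1(\R^n)$ that equals $x^\top Px$ near the origin and differs from $V$ by a constant on $\{V\ge\varepsilon\}$. It decreases strictly under a continuous feedback $\tilde k:\R^n\to\cU$ that equals $Kx$ near the origin.
\end{proposition}

\section{Stability and Near-Optimality under an Approximated Gain}\label{sec:approx}

The envelope is a function of one variable and can be computed offline, although each value requires a maximization over a level set. By \eqref{eq:price}, multiplying $\gamma$ and $W$ pointwise by factors in $[e^{-\eta},e^{\eta}]$ changes $\Lambda_W$ by a factor in the same interval. The cost-to-envelope map is thus globally $1$-Lipschitz in the logarithmic sup metric. We accordingly measure the error of a tabulated or learned gain in relative terms.

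\begin{proposition}[Infinite-horizon near-optimality]\label{prop:approx}
In the setting of Theorem~\ref{thm:main}(3), let $\mu$ be continuous on $\R^n\setminus\{0\}$ with $\Lambda(V)\le\mu\le(1+\varepsilon)\Lambda(V)$, and let $\hat u=\nabla\ell\gamma(-\mu b)$. Then $\hat u$ is a stabilizer and $J(\hat u)\le(1+\varepsilon)U(x_0)$. Suppose further that $\gamma(u)=\bar\gamma(|u|)$, where $\bar\gamma\in C^2(0,\infty)$ and $\bar\gamma\bar\gamma''/(\bar\gamma')^2\ge\vartheta>0$ on $(0,\infty)$. Then, for every $x_0\neq 0$,
\begin{equation}
\boxed{\;J(\hat u)\le\Bigl(1+\frac{\varepsilon^2}{2\vartheta}\Bigr)U(x_0)\;}
\end{equation}
\end{proposition}

\begin{proof}
Stability follows from \eqref{eq:desc}. Fix $x$, abbreviate $\Lambda=\Lambda(V(x))$, and put $D(\lambda):=\partial_\lambda h(x,\lambda)=-(a+b\cdot u_\lambda)$. The function $D$ is nondecreasing, and $\lambda D=h+\gamma(u_\lambda)>\gamma(u_\lambda)$ for $\lambda\ge\Lambda$. Under $\hat u$ we have $-\dot U=\Lambda D(\mu)$ and
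\[
q+\gamma(\hat u)=h(x,\Lambda)-h(x,\mu)+\mu D(\mu)=\Lambda D(\mu)+\int_\Lambda^\mu\bigl(D(\mu)-D(\lambda)\bigr)d\lambda .
\]
The last integral is at most $\varepsilon\Lambda D(\mu)$, which gives the first bound upon integration in time.

In the radial case the integral vanishes if $b=0$. Otherwise $s=|u_\lambda|$ solves $\bar\gamma'(s)=\lambda|b|$, and $D=|b|s-a$. Therefore
\[
\lambda^2D'(\lambda)=\frac{\bar\gamma'(s)^2}{\bar\gamma''(s)}\le\frac{\bar\gamma(s)}{\vartheta}\le\frac{\lambda D(\lambda)}{\vartheta}.
\]
So $D'\le D(\mu)/(\vartheta\Lambda)$ on $[\Lambda,\mu]$, and the integral is at most $\varepsilon^2\Lambda D(\mu)/(2\vartheta)$.
\end{proof}

For $\gamma=|u|^p$ one has $\vartheta=1-1/p$. The condition on $\vartheta$ is the nondegeneracy condition of \cite[Lemma~2]{KB}, imposed on all of $(0,\infty)$. The error models differ. In \cite{KB}, an absolute error on a compact set yields semiglobal practical stability and a loss $O(\varepsilon^2T)$ on $[0,T]$. Here a global, one-sided relative error yields global asymptotic stability and a bound independent of the horizon.

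\section{Proofs of Proposition~\ref{prop:reshape} and Theorems~\ref{thm:iff} and~\ref{thm:all}}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:reshape}}

We thicken each small sublevel set of $V$ by a ball whose radius grows slowly as the level falls. The thickened sets shrink to a ball instead of a point, and the linear feedback takes over inside that ball.

\begin{proof}
\textbf{Step 1: constants.} After a linear change of coordinates, $P=I$. Let $k$ be a continuous feedback for $V$ with $k(0)=0$, as in the proof of Corollary~\ref{cor:dense}. The map $F$ is $C^1$ near $(0,0)$, with Jacobian $(A,B)$ at that point. Hence
\[
F(\xi+y,k(\xi)+Ky)-F(\xi,k(\xi))=(A+BK)y+o(1)|y|\qquad\text{as }(\xi,y)\to0 .
\]
So there are $\alpha,\delta>0$ such that \eqref{eq:S} holds on the ball of radius $3\delta$ and, for $|\xi|\le3\delta$ and $|y|\le\delta$, we have $k(\xi)+Ky\in\cU$ and
\begin{equation}\label{eq:incr}
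y\cdot\bigl[F(\xi+y,k(\xi)+Ky)-F(\xi,k(\xi))\bigr]\le-\alpha|y|^2 .
\end{equation}
Decrease $\varepsilon$ so that $\{V\le\varepsilon\}\subset\{|x|<\delta\}$, and put $N:=\max_{|x|\le3\delta}|\nabla V|$. Take a nonincreasing $\beta\in C^1(\R)$, equal to $\beta_0>0$ on $(-\infty,\varepsilon/3]$ and to $0$ on $[2\varepsilon/3,\infty)$. Multiplying $\beta$ by a small constant, we arrange that
\begin{equation}\label{eq:beta}
\beta_0<\delta,\qquad 2M\beta_0<1,\qquad N\beta_0<\varepsilon/3,\qquad N|\beta'|\le1/2 .
\end{equation}

\textbf{Step 2: minimization over balls.} For $|x|<2\delta$ and $0\le t\le\beta_0$, let
\[
\Phi(x,t):=\min_{|\xi-x|\le t}V(\xi)=\min_{|z|\le1}V(x-tz).
\]
The minimizer $\xi=\xi(x,t)$ is unique. It is $x$ if $t=0$, and $0$ if $|x|\le t$. If $|x|>t>0$, the ball contains no critical point of $V$, so every minimizer lies on its boundary and satisfies
\begin{equation}\label{eq:lagr}
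x-\xi=t\nu(\xi),\qquad \nu:=\nabla V/|\nabla V| .
\end{equation}
For two minimizers $\xi_1,\xi_2$, conditions \eqref{eq:lagr} and \eqref{eq:S} give
\[
|\xi_2-\xi_1|^2=t\,\nu(\xi_1)\cdot(\xi_2-\xi_1)+t\,\nu(\xi_2)\cdot(\xi_1-\xi_2)\le2M\beta_0|\xi_2-\xi_1|^2,
\]
so $\xi_1=\xi_2$. By uniqueness and compactness, $\xi(x,t)$ is continuous.

Danskin's theorem \cite{Danskin} states that the minimum of a $C^1$ family over a fixed compact set is differentiable where the minimizer is unique, with the derivative taken at that minimizer. For $t>0$ it gives
\begin{equation}\label{eq:dansk}
\nabla_x\Phi=\nabla V(\xi),\qquad \partial_t\Phi=-|\nabla V(\xi)| .
\end{equation}
These expressions and $\Phi$ itself are continuous up to $t=0$. Hence $\Phi$ is $C^1$ on its whole domain.

\textbf{Step 3: the thickened function.} By \eqref{eq:beta} and \eqref{eq:dansk}, $s\mapsto\Phi(x,\beta(s))$ is a contraction of $\R$. Let $Z(x)\ge0$ be its fixed point, and from now on write $\xi=\xi(x,\beta(Z(x)))$. By the implicit function theorem $Z$ is $C^1$, and
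\begin{equation}\label{eq:gradZ}
\nabla Z(x)=\frac{\nabla V(\xi)}{1+\beta'(Z(x))\,|\nabla V(\xi)|},
\end{equation}
where the denominator is at least $1/2$. We have $Z(x)=0$ exactly when $\Phi(x,\beta_0)=0$, that is, when $|x|\le\beta_0$. Also $|Z-V|\le N\beta_0<\varepsilon/3$. So wherever $V\ge\varepsilon$ we have $\beta(Z)=0$, $\xi=x$ and $Z=V$. We extend $\xi$ and $Z$ to all of $\R^n$ by these last two formulas.

\textbf{Step 4: the feedback.} Put $y:=x-\xi$ and
\[
\tilde k(x):=k(\xi)+Ky .
\]
This feedback is continuous and $\cU$-valued, and it equals $Kx$ for $|x|\le\beta_0$. Let $|x|>\beta_0$, so that $\xi\ne0$. By \eqref{eq:lagr}, either $y=0$ or $\nabla V(\xi)$ is a positive multiple of $y$. Using \eqref{eq:incr} in the second case, we obtain in both
\[
\nabla V(\xi)\cdot F(x,\tilde k(x))\le\nabla V(\xi)\cdot F(\xi,k(\xi))<0 .
\]
By \eqref{eq:gradZ}, $\nabla Z\cdot F(x,\tilde k(x))<0$ for all $|x|>\beta_0$.

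\textbf{Step 5: filling the ball.} Inequality \eqref{eq:incr} with $\xi=0$ gives $x\cdot F(x,\tilde k(x))\le-\alpha|x|^2$ for $|x|\le\beta_0$. On this ball $V\le N\beta_0<\varepsilon$. By continuity there is $\beta_1>\beta_0$ such that $V<\varepsilon$ and $x\cdot F(x,\tilde k(x))<0$ for $0<|x|\le\beta_1$. Take a nondecreasing $\chi\in C^1$ that is the identity on $[0,\beta_0^2]$ and constant on $[\beta_1^2,\infty)$, and set
\[
\widetilde V(x):=Z(x)+\chi(|x|^2).
\]
Both terms have nonpositive derivative under $\tilde k$. The derivative of the first is negative for $|x|>\beta_0$, and that of the second is negative for $0<|x|\le\beta_0$. The function $\widetilde V$ is $C^1$ and positive definite. It equals $|x|^2$ near the origin and $V+\chi(\beta_1^2)$ on $\{V\ge\varepsilon\}$, so it is proper.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
\textbf{Part (1).} Choose $P,K$ by stabilizability and take $\widetilde V$ from Proposition~\ref{prop:reshape}. Near the origin, $-\nabla\widetilde V\cdot F(x,Kx)\ge c|x|^2$ for some $c>0$. Setting $u=Kx$ in \eqref{eq:price} gives
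\[
\lambda_W(x)\le\frac{W(x)+\gamma(Kx)}{c|x|^2}=o(1/|x|).
\]
The small level sets of $\widetilde V$ are the ellipsoids $x^\top Px=v$. Thus $\Lambda_W(v)=o(v^{-1/2})$, which is integrable at zero, and $\Lambda_W(\widetilde V)\nabla\widetilde V\to0$. Theorem~\ref{thm:main}(3) applies.

\textbf{Part (2).} We use the local regulator theorem of Lukes \cite{Lukes}. Under the present hypotheses, let $P>0$ and $K$ be the Riccati solution and the optimal gain of the linear-quadratic approximation. They satisfy the Lyapunov inequality of Proposition~\ref{prop:reshape}. The theorem provides, near the origin, a $C^1$ function $U_{\rm loc}$ and a continuous feedback $k_{\rm loc}$, both zero at the origin, such that $\nabla U_{\rm loc}=2Px+o(|x|)$ and
\[
\nabla U_{\rm loc}\cdot F(x,k_{\rm loc})+W+\gamma(k_{\rm loc})=0,\qquad L_gU_{\rm loc}+\nabla\gamma(k_{\rm loc})=0 .
\]
Since $\gamma$ is convex, these identities give $\ell\gamma(-L_gU_{\rm loc})-L_fU_{\rm loc}=W$.

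Apply Proposition~\ref{prop:reshape} with this $P$ and $K$. Let $R:=U_{\rm loc}-x^\top Px$, so that $R=o(|x|^2)$ and $\nabla R=o(|x|)$. Let $\theta:\R^n\to[0,1]$ be smooth, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Add $\theta(x/\varrho)R(x)$ to $\widetilde V$. On $|x|\le2\varrho$ the gradient of the added term is at most $|\nabla R|+2\|\nabla\theta\|_\infty|R|/|x|$. This bound is $o(|x|)$ and does not depend on $\varrho$. For small $\varrho$, the modified function is therefore still positive definite and still decreases strictly under $u=Kx$ on $0<|x|\le2\varrho$. It is a CLF, and it is unchanged on $\{V\ge\varepsilon\}$.

The modified CLF equals $U_{\rm loc}$ for $|x|\le\varrho$. There $h(x,1)=W(x)$, so $\lambda_W=1$ by \eqref{eq:sign}. Hence $\underline\Lambda(v)=\Lambda_W(v)=1$ for small $v$. Theorem~\ref{thm:main}(3) gives a regular solution with $q=W$ near the origin. The two ends of \eqref{eq:sandwich} coincide for small $x_0$, which proves the last claim.
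\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}

\begin{proof}
If $(U,q)$ is a solution, its optimal feedback $k$ has $E_k\le U$ by Lemma~\ref{lem:verif}. Conversely, let $k$ be a stabilizer with vanishing effort. We construct a CLF whose price $\lambda_0$ is at most $1$. Theorem~\ref{thm:main}(4) then completes the proof.

\textbf{Step 1: normalization.} Let $F_k(x):=F(x,k(x))$. The field $|x|F_k/(1+|F_k|)$, extended by zero, is continuous on $\R^n$ and bounded by $|x|$. Its nonzero solutions are time reparametrizations of closed-loop processes. So its origin is Lyapunov stable and attracts every solution. For a continuous field with these two properties, Kurzweil's converse theorem \cite{Kurzweil,CLS} provides a smooth, positive definite, proper $V$ that decreases strictly off the origin. Thus $w:=-\nabla V\cdot F_k>0$ for $x\neq0$. Put
\[
G:=F_k/w,\qquad \omega:=\gamma(k)/w,\qquad\text{so that}\quad\nabla V\cdot G=-1 .
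\]
By a change of time, the integral of $\omega$ along any solution of $\dot y=G(y)$ from $x$ is at most $E_k(x)$.

Choose levels $v_0>v_1>\dots$ tending to zero, with $E_k\le2^{-j}$ on $\{0<V\le v_j\}$ for $j\ge1$. Take a continuous partition of unity $(\chi_j)_{j\ge0}$ on $(0,\infty)$, with $\chi_0$ supported in $(v_2,\infty)$ and $\chi_j$ in $(v_{j+2},v_j)$ for $j\ge1$. Set $\omega_j:=\chi_j(V)\omega$. Along every solution of $\dot y=G(y)$,
\begin{equation}\label{eq:piece}
\int\omega_j(y(t))\,dt\le2^{-j},\qquad j\ge1 .
\end{equation}

\textbf{Step 2: one shell.} Fix $j\ge1$ and let $\Sigma:=\{v_{j+3}\le V\le v_{j-1}\}$. For $\eta>0$, choose a smooth compactly supported field $G^\eta$ with $|G^\eta-G|\le\eta$ on $\Sigma$. Choose also a smooth $\omega^\eta$, supported in the interior of $\Sigma$, with $\omega_j\le\omega^\eta\le\omega_j+\eta$. Consider
\[
\dot y=G^\eta(y)+d(t),\qquad |d(t)|\le\eta .
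\]
For small $\eta$ we have $\dot V\le-1/2$ on $\Sigma$. A solution that starts in $\{V\le v_{j-1}\}$ thus stays there, enters $\{V\le v_{j+3}\}$ by time $T_0:=2v_{j-1}$, and remains in that set. On $\{V\le v_{j-1}\}$, define
\[
S(x):=\sup_{d}\int_0^\infty\omega^\eta(y(t))\,dt=\sup_{d}\int_0^{T_0}\omega^\eta(y(t))\,dt,\qquad y(0)=x .
\]
The function $S$ vanishes on $\{V\le v_{j+3}\}$ and is Lipschitz by Gronwall's inequality. Concatenation of disturbances gives $S(x)\ge\int_0^t\omega^\eta(y)\,ds+S(y(t))$ for every $d$. At an interior point $x$ of $\Sigma$ where $S$ is differentiable, take $d\equiv G(x)-G^\eta(x)$ and let $t\downarrow0$. This yields $\nabla S\cdot G+\omega_j\le0$.

We claim that $S<2^{1-j}$ if $\eta$ is small enough. Otherwise there are $\eta_i\to0$ and arcs $y_i:[0,T_i]\to\Sigma$, with $T_i\le T_0$, such that
\[
|\dot y_i-G(y_i)|\le2\eta_i,\qquad \int_0^{T_i}\omega_j(y_i)\,dt\ge\tfrac32\,2^{-j}.
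\]
By the Arzel\`a--Ascoli theorem, a subsequence converges to a solution of $\dot y=G(y)$ that violates \eqref{eq:piece}. This proves the claim, and we fix such an $\eta$.

Define $U_j:=2^{1-j}$ on $\{V\ge v_{j-1}\}$ and
\[
U_j:=\max\Bigl\{S,\ 2^{1-j}\,\frac{V-v_j}{v_{j-1}-v_j}\Bigr\}\quad\text{on }\{V\le v_{j-1}\}.
\]
Then $U_j$ is Lipschitz, takes values in $[0,2^{1-j}]$, and vanishes near the origin. The second entry of the maximum decreases along $G$, and it can exceed $S$ only where $\omega_j=0$. Hence
\begin{equation}\label{eq:Uj}
\nabla U_j\cdot G+\omega_j\le0\quad\text{almost everywhere}.
\end{equation}
For $j=0$, the function $U_0(x):=\int_0^{V(x)}\max_{V=v}\omega_0\,dv$ satisfies \eqref{eq:Uj}.

\textbf{Step 3: summation and smoothing.} Let $Y:=V+\sum_{j\ge0}U_j$. The sum over $j\ge1$ converges uniformly, so $Y$ is continuous, with $Y(0)=0$ and $Y\ge V$. Near each $x\ne0$, all but finitely many terms are constant. So $Y$ is locally Lipschitz off the origin, and $\nabla Y\cdot G+\omega\le-1$ almost everywhere.

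The smoothing is standard; compare \cite{CLS}. Let $(\theta_i)_{i\ge1}$ be a smooth, locally finite partition of unity on $\R^n\setminus\{0\}$ with compact supports. Since $G$ and $\omega$ are continuous, a sufficiently fine mollification $Y_i$ of $Y$ satisfies, on the support of $\theta_i$,
\[
\nabla Y_i\cdot G+\omega\le-\tfrac12,\qquad |Y_i-Y|\le\tfrac12V,\qquad |Y_i-Y|\,|\nabla\theta_i\cdot G|\le2^{-i-2}.
\]
Put $\widehat V:=\sum_i\theta_iY_i$ and $\widehat V(0):=0$. Then $V/2\le\widehat V\le2Y$. Since $\sum_i\nabla\theta_i=0$, we also have $\nabla\widehat V\cdot G+\omega\le-1/4$. Multiplication by $w$ gives $-\nabla\widehat V\cdot F_k>\gamma(k)$. So $\widehat V$ is a CLF, and the choice $u=k(x)$ in \eqref{eq:price} shows that its price $\lambda_0$ is at most $1$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{An obstruction in the system}

Consider $\dot x=|x|^d(x+u)$, with $d>0$ and a finite, even, admissible $\gamma$. For the CLF $V=|x|$, the price depends only on $v=|x|$, and $\Lambda_0(v)=v^{-d}\inf_{s>v}\gamma(s)/(s-v)$. Monotonicity of $\gamma(s)/s$ and the choice $s=2v$ give
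\[
\frac{\gamma(v)}{v^{d+1}}\le\Lambda_0(v)\le\frac{\gamma(2v)}{v^{d+1}} .
\]
By \eqref{eq:price}, $\gamma(u)\ge-\Lambda_0(V)\dot V$ along every process. So if \eqref{eq:test} fails, every control that drives the state to zero has $\int\gamma(u)\,dt=\infty$. Together with Theorem~\ref{thm:main}(4), this shows that
\begin{equation}
\cP(\gamma)\text{ is solvable}\iff\int_0^1\frac{\gamma(s)}{s^{d+1}}\,ds<\infty .
\end{equation}
For $\gamma=|u|^p$ with $p>1$, the condition is $p>d$.

In particular, $\dot x=x^3+x^2u$ admits no unweighted solution for $\gamma=u^2$. Yet $x^2$ is a convex CLF with the small-control property, and \cite[Theorem~1]{KB} applies to it. Hence one cannot delete the residual weight in Theorem~\ref{thm:main}(5), the perturbation in Corollary~\ref{cor:dense}, or the stabilizability hypothesis in Theorem~\ref{thm:all}.

\subsection{An obstruction in the CLF}

Consider $\dot x_1=x_2$, $\dot x_2=u$, with $\gamma(u)=u^2$ and the backstepping CLF
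\[
V=x_1^2+z^2,\qquad z=x_2+x_1^3 .
\]
The feedback $u=-x_1-3x_1^2x_2-z$ gives $\dot V=-2x_1^4-2z^2$, so the small-control property holds. The Hessian of $V$ at the origin is $2I$. On the curve $x_2=x_1^3$, which meets every level set, we have $a=2x_1^4+12x_1^8$ and $b=4x_1^3$. By \eqref{eq:quad},
\[
\lambda_0=\frac{4a}{b^2}\ge\frac1{2x_1^2}\ge\frac1{2V}
\]
on that curve. Thus $\Lambda_0(v)\ge1/(2v)$, and no rescaling of $V$ solves $\cP(\gamma)$. By Theorem~\ref{thm:all}, changing the level sets of $V$ in an arbitrarily small neighborhood of the origin is enough to solve the problem, for this cost and for every finite admissible cost.

\section{Conclusions}

Given a CLF, the state-dependent weight in half-direct-optimal stabilization can always be confined to an arbitrarily small neighborhood of the origin. Among value functions that are $C^1$ off the origin, it can be removed exactly when some stabilizer has vanishing effort. An integral of the price envelope decides whether rescaling a given CLF suffices.

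When the linearization is stabilizable, a $C^1$ CLF with the small-control property and the curvature bound \eqref{eq:S} can be reshaped so that every admissible control cost appears in the functional exactly as prescribed. We do not know whether \eqref{eq:S} can be omitted from Theorem~\ref{thm:all}.

\end{document}
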